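# EARLY STOPPING OF THE MM ALGORITHM UNDER BIASED SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract:** A value from a one-parameter exponential family is observed with a probability $w$ that is an unknown non-decreasing function of the value. Sun and Woodroofe (1997) compute the maximum likelihood estimator by alternating maximization, the MM algorithm. We ask what the algorithm estimates when it is stopped at the first step shorter than a tolerance. We assume that there is no unbiased sample, and that either the population size is unknown and the penalty is small or absent, or the size is known and $\sup w<1$. With a tolerance proportional to $n^{-1/2}$, the stopped iterate is consistent for every $w$, and it is $\sqrt n$-consistent if and only if $w$ has a plateau. Given a plateau and a suitably larger tolerance, linear extrapolation from two steps is asymptotically normal and as efficient as if the level sets of $w$ were known. In contrast, for known population size and log-concave densities, the maximum likelihood estimator has an error of order at least $1/\log n$. The ratio of the stopped iterate's error to this error tends to zero for every $w$.

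*Key words and phrases:* Aitken extrapolation, early stopping, exponential family, greatest convex minorant, MM algorithm, selection bias, semiparametric efficiency.

## 1. Introduction

**The Problem.** Each of $N$ subjects has a value $Y$ from an exponential family $F_\theta$ and enters the sample with probability $w(Y)$, where $w$ is unknown and non-decreasing. Only the $n$ values that enter are recorded. Sun and Woodroofe (1997), hereafter SW, estimate $(w,\theta)$ with their MM algorithm, which starts from a constant $w$ and maximizes the likelihood over $\theta$ and $w$ in turn. They show that the limit points are (penalized) maximum likelihood estimators and that these are consistent. No rate is given.

The numbers that SW report, however, come from runs ended at a precision of 0.001, after at most 13 iterations in their two data analyses. What does the stopped algorithm estimate, and does it gain by running longer?

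We answer this for one-parameter families with no unbiased sample. If $N$ is known, we require $\sup w<1$. If $N$ is unknown, the penalty must be small or absent. Let $X$ be a recorded value and put
$$I=E\,\mathrm{var}\{X\mid w(X)\}.$$
Then $I>0$ exactly when $w$ has a *plateau*, that is, an interval on which $w$ is constant and $X$ is non-degenerate. Suppose that the algorithm stops when $\theta$ changes by at most $\tau_n$.

1. If $\tau_n$ is any fixed multiple of $n^{-1/2}$, the stopped iterate is consistent. If $I>0$, it is $\sqrt n$-consistent and takes $O_p(\log n)$ iterations. If $I=0$, its error is larger and asymptotically solves an explicit equation (Theorem 1).

2. If $I>0$ and $\sqrt n\tau_n\to\infty$ slowly enough, extrapolation from two steps gives an estimator with limit law $N(0,1/I)$. This is the information bound for a statistician who knows the level sets of $w$. Unless $w(X)$ is constant, one may use Aitken's $\Delta^2$ formula on the last three iterates (Theorem 2).

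3. For known $N$ and log-concave densities, the maximum likelihood estimator falls below the true value by at least a multiple of $1/\log n$. Its error is of larger order than that of the stopped iterate for every $w$ (Theorem 3).

The reason is that a decrease in $\theta$ can be offset by a steeper $w$. The iterates descend towards the true value and slow down as they reach it. Below it the likelihood still rises, but only through overfitting, and the iterates creep on until the bound $w\le1$ intervenes.

**Examples.** A plateau is present if a survey is complete above some unknown size, or if detection depends only on which of a few unknown size classes contains the subject. SW's estimate of $w$ for their moose data is nearly flat over group sizes 2 to 5. The algorithm is not told where the plateaus are or how many there are.

The model is identified at infinity, like the selection model of Andrews and Schafgans (1998). For a normal mean and selection that is bounded but not monotone, Ma et al. (2024) find logarithmic minimax rates. For exponential data the problem resembles tail index estimation, with the rates of Hall and Welsh (1984). There the threshold rule of Clauset, Shalizi and Newman (2009) is neither asymptotically normal nor efficient, even for exact Pareto data (Drees et al. (2020)).

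Several ideas are borrowed. Patra and Sen (2016) estimate the end of an identified set by thresholding an isotonic misfit, and the stopping rule turns out to do something similar. Early stopping is a familiar regularizer for EM (Veklerov and Llacer (1987)), and Balakrishnan, Wainwright and Yu (2017) compare sample and population iterates. Louis (1982) applies Aitken's method to EM, and Meng and Rubin (1991) obtain variances from its rate of convergence. In those two papers the target is the limit of the iterates, and here it is not. Proposition 1 is related to the results of Jankowski (2014) on the Grenander estimator under fixed misspecification, and to those of Beare and Fang (2017). We need vanishing misspecification, unbounded support and arbitrary plateaus.

Section 2 sets out the model, and Section 3 analyzes one step of the algorithm. The three theorems are proved in Sections 4, 5 and 6. Section 7 contains remarks, and the Appendix proves Proposition 1.

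## 2. Preliminaries

**The Model.** Let $\Lambda$ be a measure on $\mathbb R$ whose support is unbounded above. Let $F_\theta$ have $\Lambda$-density $f_\theta(y)=\exp\{\theta y-\psi(\theta)\}$, and let the natural parameter space $\Omega$ be open. Discrete families are included. For non-decreasing $w:\mathbb R\to[0,1]$, put $\kappa(w,\theta)=\int w\,dF_\theta$.

The true values are $w_0$ and $\theta_0$, with $F_0=F_{\theta_0}$ and $\kappa_0=\kappa(w_0,\theta_0)>0$. The data are $n\sim\text{Binomial}(N,\kappa_0)$ and an independent sample $X_1,\dots,X_n$ from $P=w_0F_0/\kappa_0$. Let $\mu$ and $\sigma^2$ be the mean and variance of $X\sim P$, and let $P_n$ be the empirical distribution. Put
$$p=n/N,\qquad \bar Z_n=\frac1n\sum_{i=1}^n\big[X_i-E\{X_i\mid w_0(X_i)\}\big],\qquad I=E\,\mathrm{var}\{X\mid w_0(X)\}.$$
The level sets of $w_0$ are disjoint intervals, so $I<\sigma^2$ unless $w_0(X)$ is constant.

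The symbols $E_\theta$ and $E_0$ refer to $Y\sim F_\theta$ and $Y\sim F_0$, and $\delta$ always means $\theta-\theta_0$. Limits are taken as $N\to\infty$. We condition on $n$ and so treat it as non-random, with $p=\kappa_0+O(n^{-1/2})$. The letters $c$ and $C$ denote positive constants.

**The Algorithm.** The log likelihood is $\sum\log w(X_i)+n\{\theta\bar X-\psi(\theta)\}$ plus a function of $\kappa=\kappa(w,\theta)$.

*Known $N$.* The added term is $(N-n)\log(1-\kappa)$. Put $\epsilon=0$ and $\chi(\kappa)=(p-\kappa)/\{p(1-\kappa)\}$.

*Unknown $N$.* The added term is $-n\log\kappa-\alpha n/\kappa$, and $w$ is constrained by $w\ge\epsilon$ and $\sup w=1$. Here $0<\alpha<\epsilon<1$, or $\alpha=\epsilon=0$. Put $\chi(\kappa)=\alpha/\kappa$.

Let $x_1<x_2<\cdots$ be the distinct observations, followed by $\infty$. Define $\tilde w_\theta=0$ on $(-\infty,x_1)$ and
$$\tilde w_\theta(y)=\max_{i\le k}\min_{j\ge k}\frac{P_n[x_i,x_{j+1})}{F_\theta[x_i,x_{j+1})},\qquad x_k\le y<x_{k+1}.\tag{1}$$
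In both cases the maximizing $w$ for fixed $\theta$ satisfies
$$\hat w_\theta=\max\{\epsilon,\min(\lambda\tilde w_\theta,1)\},\qquad \lambda=\frac{\hat\kappa}{1-\chi(\hat\kappa)},\qquad \hat\kappa=\kappa(\hat w_\theta,\theta).\tag{2}$$
These are the updates (5) and (11) of SW. For unknown $N$ they fix the last value at 1 in advance. This gives the same maximizer, because scaling $w$ up never lowers the criterion.

For fixed $w$, let $\kappa(t)=\kappa(w,t)$ and let $m(t)$ be the mean of $wF_t/\kappa(t)$. The derivative of the criterion in $t$ is $nU(t)$, where
$$U(t)=\bar X-m(t)+\chi\{\kappa(t)\}\{m(t)-\psi'(t)\}.\tag{3}$$
Let $M_n(\theta)$ be a root of $U$ for $w=\hat w_\theta$. The results hold for every choice of root. Let $s_n(\theta)=\theta-M_n(\theta)$ be the step.

A constant starting function, less than 1 if $N$ is known, gives $\psi'(\theta^1)=\bar X$. Then $\theta^{k+1}=M_n(\theta^k)$. Define
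$$K=\min\{k\ge1:|s_n(\theta^k)|\le\tau_n\},\qquad\tilde\theta_n=\theta^K .$$
By Lemma 1 of SW, $\mu=\psi'(\theta_*)$ for some $\theta_*\in\Omega$. So $\theta^1=\theta_*+O_p(n^{-1/2})$. Here $\theta_*\ge\theta_0$, with strict inequality unless $w_0$ is constant a.e.

**Some Conditions.** The following are assumed throughout.

(A) $w_0(\infty)<1$. This is no restriction for unknown $N$, since $P$ is unchanged when $w_0$ is halved.

(B) $\epsilon=O(n^{-\gamma})$ for some $\gamma>1/2$.

(C) $\tau_n\to0$ and $\liminf\sqrt n\,\tau_n>0$.

**The Gap.** For $Q=P_n$ or $P$, plot $Q(-\infty,y)$ against $F_\theta(-\infty,y)$. Let $\hat Q_\theta$ be the distribution whose plot is the greatest convex minorant. We use the following standard facts (Robertson, Wright and Dykstra (1988), Chapter 1).

The distribution $\hat Q_\theta$ has a non-decreasing density $v$ with respect to $F_\theta$, equal to $\tilde w_\theta$ when $Q=P_n$, and $\sup v=\sup_zQ[z,\infty)/F_\theta[z,\infty)$. The level sets of $v$ with positive measure are called blocks. The measures $\hat Q_\theta$ and $Q$ give each block the same mass and agree off the blocks. The ratio $Q/F_\theta$ is at least $v$ on initial segments of a block and at most $v$ on final segments.

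Let $\mathcal S_y$ be the set of pairs $\xi=(A,B)$ of intervals, possibly empty or unbounded, with $A\subset(-\infty,y)$ and $B\subset[y,\infty)$ abutting at $y$. For a signed measure $Q$, put
$$L_\theta(\xi;Q)=\pi Q(A)-(1-\pi)Q(B),\qquad\pi=F_\theta(B)/F_\theta(A\cup B),$$
with $L_\theta=0$ if $\Lambda(A\cup B)=0$. A convex minorant is an infimum of chords, so
$$Q(-\infty,y)-\hat Q_\theta(-\infty,y)=\sup_{\xi\in\mathcal S_y}L_\theta(\xi;Q).\tag{4}$$
Denote (4) by $g_n(y,\theta)$ for $Q=P_n$ and by $g(y,\theta)$ for $Q=P$. The *gap* is
$$G_n(\theta)=\int g_n(y,\theta)\,dy=\int y\,\tilde w_\theta\,dF_\theta-\bar X,$$
and its population version is $G(\theta)=\int g(y,\theta)\,dy$.

**Lemma 1.** *The functions $G_n$ and $G$ are non-negative and non-decreasing, and $G(\theta)>0$ if and only if $\theta>\theta_0$. For disjoint intervals $D_j$,*
$$G(\theta)\ge\sum_j\int_{D_j}\{E_\theta(Y\mid D_j)-y\}\,P(dy),\tag{5}$$
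*with equality for the blocks. The same inequality holds for $G_n$ and $P_n$.*

**Proof.** We have $L_\theta=\pi Q(A\cup B)-Q(B)$, and $\pi$ is non-decreasing in $\theta$. Next, $G(\theta)=0$ if and only if $w_0(y)e^{-\delta y}$ is non-decreasing a.e. This is true for $\delta\le0$. It is false for $\delta>0$, since the function is eventually positive and tends to zero.

Finally, let $\xi_y$ be an interval $D$ split at $y$. Then
$$\int_DL_\theta(\xi_y;Q)\,dy=\int_D\{E_\theta(Y\mid D)-y\}\,Q(dy),\tag{6}$$
and (5) follows from (4). ∎

Fix $\theta^+\in\Omega$ with $\theta^+>\theta_*$. Fix a compact interval $J\subset\Omega$ containing $[\theta_0,\theta^+]$ in its interior. The next result is proved in the Appendix.

**Proposition 1.** *Let $a_n\to\infty$, $a_nn^{-1/2}\to0$ and $\eta_n\to0$.*

(a) *Uniformly in $y$ and $\theta\in J$, $|g_n(y,\theta)-g(y,\theta)|\le O_p(n^{-1/2})e^{-c|y|}$. For small $|\delta|$, $g(y,\theta)\le C|\delta|e^{-c|y|}$.*

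(b) *As $\delta\downarrow0$, $G(\theta_0+\delta)/\delta\to I$. If $I=0$, then $G(\theta)-G(\theta')=o(|\theta-\theta'|)$ as $\theta,\theta'\to\theta_0$.*

(c) *We have $G_n(\theta_0-a_nn^{-1/2})=o_p(n^{-1/2})$. Uniformly for $a_nn^{-1/2}\le\delta\le\eta_n$,*
$$G_n(\theta)=G(\theta)-\bar Z_n+o_p(n^{-1/2}).$$
*If $I=0$, then $\bar Z_n=0$ and this expansion is uniform for $|\delta|\le\eta_n$.*

## 3. The MM Step

The first lemma will prevent the iterates from jumping far past $\theta_0$.

**Lemma 2.** *If $\theta'<\theta$, then $\tilde w_\theta/\tilde w_{\theta'}$ is non-increasing on $[x_1,\infty)$.*

**Proof.** The ratio can increase only at a point $z=x_{k+1}$ where $\tilde w_\theta$ jumps. By (1), for every $t$,
$$\tilde w_t(x_k)\le\max_{i\le k}\frac{P_n[x_i,z)}{F_t[x_i,z)},\qquad \tilde w_t(z)\ge\min_{j>k}\frac{P_n[z,x_{j+1})}{F_t[z,x_{j+1})}.$$
Both are equalities for $t=\theta$, because $z$ corresponds to a vertex of the minorant. Let $u=f_\theta(z)/f_{\theta'}(z)$. Then $F_\theta\le uF_{\theta'}$ to the left of $z$, and $F_\theta\ge uF_{\theta'}$ on $[z,\infty)$. Hence $\tilde w_\theta(x_k)\ge\tilde w_{\theta'}(x_k)/u$ and $\tilde w_\theta(z)\le\tilde w_{\theta'}(z)/u$. ∎

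Let
$$b_n=\sup\{E_0(Y\mid Y\ge z):F_0[z,\infty)\ge n^{-2}\}.$$
Then $b_n\to\infty$, and $b_n=O(\log n)$ by Jensen's inequality applied to $e^{tY}$. Fix $0<c_0<-\log w_0(\infty)$, and put $\theta_n^-=\theta_0-c_0/b_n$ and $J_n=[\theta_n^-,\theta^+]$. Let $r_n=n^{-0.9}$ for known $N$. For unknown $N$, let $r_n=n^{-\gamma'}$ with $1/2<\gamma'<\min(\gamma,1)$. In Lemmas 3 and 4, all $O_p$ terms are uniform in $\theta\in J_n$.

**Lemma 3.** *Let $H=\sup\tilde w_\theta$ and $v_\theta=\hat w_\theta/\lambda$. Then $H$ and $1/\lambda$ are $O_p(1)$, and $0\le\chi(\hat\kappa)=O_p(r_n)$. Further, uniformly in $t\in J$ with $t\le\theta$,*
$$\int y^j(v_\theta-\tilde w_\theta)\,dF_t=O_p(r_n),\qquad j=0,1,2.\tag{7}$$

**Proof.** With probability tending to one, $F_0[x_i,\infty)\ge n^{-2}$ for every observation. Jensen's inequality then gives
$$F_\theta[x_i,\infty)\ge F_{\theta_n^-}[x_i,\infty)\ge e^{-c_0-o(1)}F_0[x_i,\infty).$$
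Hence, for a fixed $\zeta<1$,
$$\kappa_0P[x_i,\infty)\le\zeta F_\theta[x_i,\infty)\quad\text{for all }i\text{ and all }\theta\in J_n.\tag{8}$$
The ratio $P_n[z,\infty)/P[z,\infty)$ is $O_p(1)$ uniformly in $z$. It tends to one in probability, uniformly over $P[z,\infty)\ge n^{-1}\log n$ (Wellner (1978)). The first fact and (8) give $H=O_p(1)$.

By (2), $v_\theta=\tilde w_\theta-e+d$, where $e=(\tilde w_\theta-1/\lambda)_+$ and $0\le d\le\epsilon/\lambda$. Also $\int v_\theta\,dF_\theta=1-\chi(\hat\kappa)$. So
$$\int e\,dF_\theta=\chi(\hat\kappa)+\int d\,dF_\theta .$$

*Known $N$.* Here $d=0$, so $\chi(\hat\kappa)\ge0$, $\hat\kappa\le p$ and $\lambda\ge p$. Thus $e$ vanishes off $D=\{p\tilde w_\theta>1\}$, which is a union of blocks, and $\int e\,dF_\theta\le P_n(D)$. If $D$ is not empty, it has the form $[x_i,\infty)$, and (8) gives
$$P_n(D)>F_\theta(D)/p\ge\kappa_0P(D)/(\zeta p).$$
With probability tending to one, this forces $P(D)<n^{-1}\log n$ and so $P_n(D)\le2n^{-1}\log n$.

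*Unknown $N$.* Since $\sup\hat w_\theta=1$, we have $\lambda\ge1/H$, and hence $\hat\kappa\ge1/H$. So $\chi(\hat\kappa)\le\alpha H$ and $d\le\epsilon H$.

In both cases $\chi(\hat\kappa)$, $\sup d$ and $\int e\,dF_\theta$ are $O_p(\epsilon+n^{-1}\log n)$. Since $e$ is non-decreasing, $\int e\,dF_t\le\int e\,dF_\theta$ for $t\le\theta$. Now (7) follows from $e\le H$ and Hölder's inequality, because $F_t$ has bounded moments of every order on $J$. ∎

Let $M_n^*(\theta)$ be the value of $t$ at which the normalized measure $\tilde w_\theta F_t$ has mean $\bar X$. This is $M_n(\theta)$ for unknown $N$ with no penalty. Put
$$V=\sigma^2+\frac{\{\mu-\psi'(\theta_0)\}^2}{1-\kappa_0}\quad\text{for known }N,\qquad V=\sigma^2\quad\text{for unknown }N.$$

**Lemma 4.** *With probability tending to one, $M_n$ and $M_n^*$ are defined on $J_n$, and $M_n^*$ is non-decreasing there. Moreover,*
$$M_n^*(\theta)-O_p(r_n)\le M_n(\theta)\le\theta+O_p(r_n),\tag{9}$$
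$$G_n(\theta)\le O_p(1)\{|s_n(\theta)|+r_n\},\tag{10}$$
$$Vs_n(\theta)=G_n(\theta)+O_p\{(|\delta|+n^{-1/2})G_n(\theta)+r_n\}.\tag{11}$$
*Relation* (11) *also holds with $\sigma^2\{\theta-M_n^*(\theta)\}$ on the left.*

**Proof.** By Lemma 3, we may work on an event of probability close to one on which $\tilde w_\theta$ and $v_\theta$ are bounded by a constant and have $F_\theta$-integrals at least $1/2$. Being monotone, they then exceed $1/4$ on a fixed half-line. So, for $t\in J$, the measures $\tilde w_\theta F_t$ and $v_\theta F_t$ have masses bounded below. After normalization they have bounded moments and variances bounded below. In particular, their means increase in $t$ with slopes between two positive constants. Also $\kappa(t)$ is bounded below on $J$.

The mean for $\tilde w_\theta F_t$ equals $\bar X+G_n(\theta)$ at $t=\theta$. By Proposition 1(a), $G_n(\theta_n^-)=O_p(n^{-1/2})$, so $M_n^*(\theta_n^-)=\theta_n^--O_p(n^{-1/2})$. By Lemma 2, the mean at a fixed $t$ is non-increasing in $\theta$. Hence $M_n^*$ exists on $J_n$, is non-decreasing, and satisfies $0\le\theta-M_n^*(\theta)=O_p\{G_n(\theta)\}$.

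Now take $w=\hat w_\theta$ in (3). By Lemma 3, $U(\theta)=-G_n(\theta)+O_p(r_n)$. On all of $\Omega$, $m\ge\psi'$ and $\chi\{\kappa(t)\}$ is non-increasing.

For $t\le\theta$ it follows that $U(t)\ge\bar X-m(t)$. By (7), this is positive for $t<M_n^*(\theta)-O_p(r_n)$.

For $t\ge\theta$ it follows that
$$U(t)\le\bar X-\{1-\chi(\hat\kappa)\}m(t)-\chi(\hat\kappa)\psi'(t).$$
The right side is decreasing, equals $U(\theta)$ at $t=\theta$, and has slope at most $-c$ on $J$. So it is negative for $t>\theta+O_p(r_n)$. Thus roots exist, and all of them satisfy (9). In particular, $s_n(\theta)=O_p\{G_n(\theta)+r_n\}$.

By the mean value theorem, $-U'(\bar t)s_n(\theta)=G_n(\theta)+O_p(r_n)$ for some $\bar t$ between $\theta$ and $M_n(\theta)$. Here
$$U'=-m'+\chi'(\kappa)\,\kappa\,(m-\psi')^2+\chi(\kappa)(m'-\psi'').$$
For known $N$, $\kappa(\bar t)\le p+O_p(r_n)$. So $U'(\bar t)=O_p(1)$ in both cases, which proves (10).

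For $j=1,2$, Proposition 1(a) gives
$$\int y^j\tilde w_\theta\,dF_\theta-\int y^j\,dP_n=\int jy^{j-1}g_n(y,\theta)\,dy=O_p(|\delta|+n^{-1/2}).$$
This is trivial when $|\delta|$ is not small. Also $\bar t-\theta=O_p(|\delta|+n^{-1/2})$. By (7), $m(\bar t)$ and $m'(\bar t)$ therefore equal $\mu$ and $\sigma^2$ up to errors of this order.

For unknown $N$, $\chi$ and $\chi'$ are $O_p(\alpha)$. For known $N$, $\kappa(\bar t)=p+O_p(|\delta|+n^{-1/2})$, while $\chi(p)=0$ and $\chi'(p)=-1/\{p(1-p)\}$. In both cases $-U'(\bar t)=V+O_p(|\delta|+n^{-1/2})$, and (11) follows. The last assertion is the unpenalized case of (11). ∎

**Corollary 1.** *Suppose that $I<\sigma^2$, $\eta_n\to0$ and $\liminf\sqrt n\,\eta_n>0$. If $\theta_n\in J_n$ is random and $M_n(\theta_n)\le\theta_0+O_p(\eta_n)$, then $\theta_n\le\theta_0+O_p(\eta_n)$.*

**Proof.** Let $u_n\to0$ with $u_n/\eta_n\to\infty$. By Lemma 4 and Proposition 1(a) and (b),
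$$M_n^*(\theta_0+u_n)=\theta_0+\{1-I/\sigma^2+o_p(1)\}u_n.$$
By (9) and the monotonicity of $M_n^*$, the probability that $\theta_n>\theta_0+u_n$ tends to zero. The ratio $u_n/\eta_n$ may grow arbitrarily slowly, so the result follows. ∎

## 4. The Stopped Iterate

**Theorem 1.** *Assume* (A)–(C). *Then $K<\infty$ with probability tending to one, $\tilde\theta_n\to\theta_0$ in probability, and*
$$\tilde\theta_n\ge\theta_0-O_p(n^{-1/2}),\qquad G(\tilde\theta_n)=O_p(\tau_n).\tag{12}$$

(i) *If $I>0$, then $\tilde\theta_n-\theta_0=O_p(\tau_n)$ and $K=O_p(\log n)$.*

(ii) *If $I=0$, then $G(\tilde\theta_n)/\tau_n\to V$ and $(\tilde\theta_n-\theta_0)/\tau_n\to\infty$ in probability.*

**Proof.** Let $h_n=a_nn^{-1/2}$, where $a_n\to\infty$ and $a_n\le\log n$. The following statements hold with probability tending to one.

- The first iterate lies in $[\theta_0-h_n,\theta^+]$.
- Every $\theta\in[\theta_0-2h_n,\theta_0-h_n]$ has $|s_n(\theta)|\le\tau_n$. This follows from Proposition 1(c), the monotonicity of $G_n$, and (11).
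- Every $\theta\in[\theta_0-h_n,\theta^+]$ has $M_n(\theta)\ge M_n^*(\theta_0-h_n)-O_p(r_n)\ge\theta_0-2h_n$.
- By (9), no upward step from $J_n$ exceeds $\tau_n$.

So, until time $K$, the iterates decrease by more than $\tau_n$ at each step and remain in $[\theta_0-2h_n,\theta^+]$. Hence $K<\infty$. Since $a_n$ may grow arbitrarily slowly, the first part of (12) follows. The second follows from (10) and Proposition 1(a). Lemma 1 now gives consistency.

(i) Here $G(\theta)\ge c\delta$ on $[\theta_0,\theta^+]$, and the rate follows from (12). By (10), $s_n(\theta)\ge\delta/O_p(1)$ uniformly for $\delta\ge h_n$. So the iterates stop or fall below $\theta_0+h_n$ within $O_p(\log n)$ steps. At most $1+3h_n/\tau_n=O(\log n)$ further steps are possible.

(ii) Here $w_0$ is not constant, so $\theta_*>\theta_0$ and $K\ge2$ with probability tending to one. By Corollary 1, $\theta^{K-1}\to\theta_0$. Put $s=\theta^{K-1}-\tilde\theta_n$, which exceeds $\tau_n$. By (11) and Proposition 1(c),
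$$G(\theta^{K-1})=\{V+o_p(1)\}s,\qquad G(\tilde\theta_n)\le\{V+o_p(1)\}\tau_n .$$
By Proposition 1(b), $G(\theta^{K-1})-G(\tilde\theta_n)=o_p(s)$. Hence also $G(\tilde\theta_n)\ge\{V+o_p(1)\}\tau_n$. The last assertion holds because $G(\theta_0+\delta)=o(\delta)$. ∎

**A Lower Bound.** The function $G$ also limits every other estimator.

**Proposition 2.** *For each $\theta>\theta_0$ there is a non-decreasing $w\le w_0(\infty)$ with $\kappa(w,\theta)=\kappa_0$ such that the Kullback–Leibler divergence of the law of the data under $(w_0,\theta_0)$ from that under $(w,\theta)$ is at most $N\kappa_0\,\delta\,G(\theta)$.*

**Proof.** Write $\hat P=\hat P_\theta=vF_\theta$, and take $w=\kappa_0v$. Since $F_\theta[z,\infty)\ge F_0[z,\infty)$, we have $\sup v\le w_0(\infty)/\kappa_0$. The law of $n$ is the same under both pairs.

Up to a constant, $\log(dP/d\hat P)=\log w_0-\log v-\delta y$. The function $\log v$ has the same finite integral under $P$ and $\hat P$, because it is constant on blocks. The function $\log w_0$ is $P$-integrable, and its $\hat P$-integral is at least as large, because $\hat P$ is stochastically larger. Therefore
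$$\int\log\frac{dP}{d\hat P}\,dP\le\int\log\frac{dP}{d\hat P}\,d(P-\hat P)\le\delta G(\theta).\qquad∎$$

If $I=0$, one can choose $\delta_n$ with $\sqrt n\,\delta_n\to\infty$ and $n\delta_nG(\theta_0+\delta_n)\to0$. The two laws then merge, and no estimator is $\sqrt n$-consistent along both. So the failure in Theorem 1(ii) is not peculiar to the algorithm.

## 5. Extrapolation

Given $t_1<t_2$, continue the step $s_n$ linearly to zero:
$$\hat\omega_n=\frac{s_n(t_2)-s_n(t_1)}{t_2-t_1},\qquad\check\theta_n=t_1-\frac{s_n(t_1)}{\hat\omega_n}.$$
Two choices are considered.

(S) Take $t_j=\tilde\theta_n+j\tau_n$. This costs two extra steps.

(Δ) Take $t_j=\theta^{K-j}$. Then $1-\hat\omega_n$ is the ratio of the last two steps, and $\check\theta_n$ is Aitken's extrapolate
$$\check\theta_n=\theta^K-\frac{(\theta^K-\theta^{K-1})^2}{\theta^K-2\theta^{K-1}+\theta^{K-2}} .$$

Let $R(t)=t^2+\sup_{0\le\delta\le t}|G(\theta_0+\delta)-I\delta|$. The tolerance is required to satisfy
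$$\sqrt n\,\tau_n\to\infty\qquad\text{and}\qquad\sqrt n\,R(C\tau_n)\to0\quad\text{for every }C.\tag{13}$$
By Proposition 1(b), $R(t)=o(t)$. So, for every $w_0$, (13) holds if $\sqrt n\,\tau_n\to\infty$ slowly enough. If $R(t)=O(t^{1+a})$ for some $a>0$, then $\tau_n=n^{-1/2}\log n$ will do.

**Theorem 2.** *Assume* (A), (B), (13) *and $I>0$. Use* (S), *or use* (Δ) *if $w_0(X)$ is not constant. Then $\hat\omega_n\to I/V$ in probability, and*
$$\sqrt n(\check\theta_n-\theta_0)=\sqrt n\,\bar Z_n/I+o_p(1)\ \Rightarrow\ N(0,1/I).$$

**Proof.** We first show that, with probability tending to one,
$$t_2-t_1\ge\tau_n,\qquad t_2-\theta_0=O_p(\tau_n),\qquad t_1-\theta_0\ge\tau_n/O_p(1).\tag{14}$$
For (S), this is immediate from Theorem 1.

For (Δ), we have $I<\sigma^2$ and $\theta_*>\theta_0$, so $K\ge2$ with probability tending to one. Corollary 1 gives $\theta^{K-1}-\theta_0=O_p(\tau_n)$. Hence $K\ge3$, and a second application gives the same bound for $\theta^{K-2}$. Both steps before time $K$ exceed $\tau_n$. This gives the first part of (14). It also gives the third, since $s_n(\theta)=O_p(\delta_++n^{-1/2})$ by (11) and Proposition 1(a).

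Put $\theta_n^e=\theta_0+\bar Z_n/I$. By (13), (14) and Proposition 1(c),
$$G_n(t_j)=I(t_j-\theta_n^e)+o_p(n^{-1/2}).$$
The remainder in (11) is $O_p(\tau_n^2+r_n)=o_p(n^{-1/2})$. So
$$s_n(t_j)=\frac IV\,(t_j-\theta_n^e)+o_p(n^{-1/2}),\qquad j=1,2.\tag{15}$$
Therefore $\hat\omega_n=I/V+o_p\{1/(\sqrt n\,\tau_n)\}$. Since $t_1-\theta_n^e=O_p(\tau_n)$, it follows that $\check\theta_n=\theta_n^e+o_p(n^{-1/2})$. The summands of $\bar Z_n$ have mean zero and variance $I$, which completes the proof. ∎

Relation (15) says that, over this range, the algorithm behaves as though it were converging linearly to $\theta_n^e$. Its contraction rate also supplies a standard error. If $\hat V_n$ is $V$ with $\mu,\sigma^2,\theta_0,\kappa_0$ replaced by the sample mean, the sample variance, $\tilde\theta_n$ and $p$, then
$$(n\hat V_n\hat\omega_n)^{1/2}(\check\theta_n-\theta_0)\Rightarrow N(0,1).$$

**Efficiency.** Consider the submodels $u\mapsto(w_0e^{u\phi(w_0)},\ \theta_0+hu)$, where $\phi$ is continuously differentiable on $[0,1]$. For small $u$ the first component is non-decreasing, is at most 1, and has the same level sets as $w_0$. The score of $X$ is $hX+\phi\{w_0(X)\}$, centered.

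Adding a constant to $\phi$ makes $\kappa$ stationary at $u=0$, so knowledge of $N$ adds no information. The infimum over $\phi$ of the variance of the score is $h^2I$. By the convolution theorem (van der Vaart (1998), Chapter 25), no estimator that is regular in these submodels has asymptotic variance below $1/I$. Thus $\check\theta_n$ attains the bound for known level sets without being given them.

**Examples.**

1. *Size classes.* Let $w_0$ take finitely many values, with level sets $D_j$. The function $w_0e^{-\delta y}$ decreases on each $D_j$, and for small $\delta>0$ its averages over these sets increase. So the $D_j$ are the blocks, and
$$G(\theta)=\sum_jP(D_j)\{E_\theta(Y\mid D_j)-E_0(Y\mid D_j)\}.$$
This is smooth in $\theta$. Hence $R(t)=O(t^2)$, and (13) holds whenever $n^{-1/2}\ll\tau_n\ll n^{-1/4}$.

2. *A completeness limit.* Let $\Lambda$ have a locally bounded Lebesgue density. Suppose that $w_0$ is constant on $[y_0,\infty)$ and that $w_0(y)e^{-cy}$ is non-decreasing on $(-\infty,y_0]$. For $0<\delta<c/2$, the function $u(y)=w_0(y)e^{-\delta y}$ rises up to $y_0$ and then falls. So there is one block of positive probability, $[z,\infty)$ with $z\le y_0$.

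   On $(z,y_0]$, $u$ is at least its $F_\theta$-average over the block. That is at least its average over $[y_0,\infty)$, which is $u(y_0)\{1-O(\delta)\}$. But $u(y)\le u(y_0)e^{-c(y_0-y)/2}$ for $y\le y_0$, so $y_0-z=O(\delta)$. By Lemma 1, $G(\theta)$ lies between the values of $P(D)\{E_\theta(Y\mid D)-E_0(Y\mid D)\}$ at $D=[y_0,\infty)$ and at $D=[z,\infty)$. Both are $I\delta+O(\delta^2)$, so again $R(t)=O(t^2)$.

   For exponential data, or Pareto data on the log scale, $1/I=\theta_0^2/P[y_0,\infty)$. This is the asymptotic variance of Hill's estimator with the true threshold.

3. *Gradual saturation.* Let the data be exponential, so that $\theta_0<0$. Suppose that $w_0(\infty)-w_0(y)=O(e^{-by})$, as for logistic selection, and put $\beta=b/|\theta_0|$. Take $D=[z,\infty)$ in (5), with $e^{-bz}$ a small multiple of $\delta$. Then $P(D)\ge c\delta^{1/\beta}$ and $E_\theta(Y\mid D)-E(X\mid D)\ge c\delta$. So $G(\theta)\ge c\delta^{1+1/\beta}$. There need be no plateau, but with $\tau_n=n^{-1/2}$, (12) gives $\tilde\theta_n-\theta_0=O_p(n^{-\beta/(2\beta+2)})$.

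## 6. The Maximum Likelihood Estimator

For known $N$, the limit points of the iterates are maximum likelihood estimators (SW, Section 5). Let $\hat\theta_n$ be the $\theta$-component of any maximizer of the likelihood. Note that $b_n\sim2\sqrt{\log n}$ for the $N(\theta,1)$ family and $b_n\sim2\log n/|\theta_0|$ for the exponential family of Example 3.

**Theorem 3.** *Suppose that $N$ is known,* (A) *holds, and $\Lambda$ has a log-concave Lebesgue density. If $0<c_0<-\log w_0(\infty)$, then*
$$\hat\theta_n<\theta_0-c_0/b_n$$
*with probability tending to one. If* (C) *holds and $\tau_n=O(n^{-a})$ for some $a>0$, then $b_n(\tilde\theta_n-\theta_0)\to0$ in probability. Consequently $|\tilde\theta_n-\theta_0|/|\hat\theta_n-\theta_0|\to0$ in probability.*

**Proof.** At a maximizer, $w=\hat w_{\hat\theta_n}$ a.e. and $U(\hat\theta_n)=0$. Since
$$U=\bar X-\psi'-(1-\chi)(m-\psi')\le\bar X-\psi',$$
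we have $\hat\theta_n\le\theta^1$. If $\hat\theta_n\in J_n$, then (10), with the root $M_n(\hat\theta_n)=\hat\theta_n$, gives $G_n(\theta_n^-)\le G_n(\hat\theta_n)=O_p(n^{-0.9})$. For the first assertion it therefore suffices to show that $G_n(\theta_n^-)\ge cn^{-3/4}$ with probability tending to one.

Take a unit interval on which $w_0$ is bounded below and the Lebesgue density of $P$ is bounded above and below. Divide it into $q=\lfloor\sqrt n\rfloor$ equal cells $D_j$, and put
$$T_j=\int_{D_j}\{E_{\theta_n^-}(Y\mid D_j)-y\}\,P_n(dy).$$
By Lemma 1, $G_n(\theta_n^-)\ge\sum_jT_j^+$.

Let $o_j$ be the increase of $\log w_0$ over $D_j$, so that $\sum o_j=O(1)$. The conditional laws of $P$ and $F_{\theta_n^-}$ on $D_j$ differ by at most $o_j+C/q$ in total variation. Hence $\sum|ET_j|=O(q^{-2})$.

Each $T_j$ is an average of $n$ independent terms that are bounded by $1/q$ and have variance at least $cq^{-3}$. As $n/q\to\infty$, its kurtosis is bounded, and so $E|T_j-ET_j|\ge c(nq^3)^{-1/2}$. Thus
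$$E\sum_jT_j^+\ge c(nq)^{-1/2}-O(q^{-2})\ge c'n^{-3/4}.$$
Changing one observation changes $\sum T_j^+$ by at most $2/(nq)$. By the Efron–Stein inequality its variance is $O(n^{-2})$, and the first assertion follows.

For the second assertion, let $e^{-\varphi}$ be the Lebesgue density of $F_0$, and let $F_0[z_n,\infty)=n^{-2}$. The hazard rate is non-decreasing, so $b_n=z_n+O(1)$ and $\varphi(z_n)\le2\log n+C$. Fix $0<\eta<\min(a/4,1/2)$. By convexity, $\varphi\le3\eta\log n$ and $|\varphi'|\le\log n$ on $[\eta z_n/2,\eta z_n]$ for large $n$.

The increase of $\log w_0$ over this range is $o(1)$. So the range contains an interval $D$ of length $h=1/\log n$ over which the increase is $o(h/z_n)$. For $\theta_0\le t\le\theta_0+1$, the conditional density of $F_t$ on $D$ varies by a bounded factor. Let $\delta=u/z_n$ with $u>0$ fixed. Then
$$E_\theta(Y\mid D)-E_0(Y\mid D)\ge c\delta h^2,\qquad E(X\mid D)-E_0(Y\mid D)=o(\delta h^2).$$
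Also $P(D)\ge chn^{-3\eta}$. So (5) gives $G(\theta_0+u/z_n)\ge n^{-4\eta}$ for large $n$. By (12), $\tilde\theta_n<\theta_0+u/z_n$ with probability tending to one. Since $u$ is arbitrary and $\tilde\theta_n\ge\theta_0-O_p(n^{-1/2})$, the proof is complete. ∎

## 7. Concluding Remarks

**Estimating $w$.** Fix $y$ with $F_0(-\infty,y)>0$. Every interval $D$ in (1) contains $y$, so $E_t(Y\mid D)$ lies between $E_t(Y\mid Y\le y)$ and $E_t(Y\mid Y\ge y)$. Hence $\tilde w_\theta(y)=\tilde w_{\theta_0}(y)e^{O(|\delta|)}$ as $\delta\to0$, uniformly in the data.

Any cube-root limit law for $\tilde w_{\theta_0}(y)$ therefore also holds for $\tilde w_{\tilde\theta_n}(y)$ when $\tilde\theta_n-\theta_0=o_p(n^{-1/3})$. SW suggested that a large unbiased sample would allow such a transfer. If $w_0$ has a plateau anywhere, the stopped algorithm with $\tau_n=n^{-1/2}$ achieves it without one.

**Limitations.** The results are for fixed $w_0$. They cannot be uniform, because a plateau with a slope of order $n^{-1/2}$ is confounded with a change in $\theta$. Without a plateau the stopped iterate need not be rate optimal: the exponent in Example 3 is smaller than the Hall–Welsh exponent $\beta/(2\beta+1)$.

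Condition (B) allows penalties of order $1/n$, as in SW's data analyses, but not the larger ones in their consistency theorem. Finally, the proofs use the ordering of a scalar parameter, and nothing is claimed for multiparameter families.

## A. Appendix: Expansion of the Gap

This section proves Proposition 1. Let $\nu_n=\sqrt n(P_n-P)$. Its values on intervals are increments of a uniform empirical process $\mathbb B_n$, composed with the distribution function of $P$. By the Chibisov–O'Reilly theorem (Shorack and Wellner (1986)), there are versions for which $\mathbb B_n$ converges almost surely to a Brownian bridge in the norm
$$\|b\|=\sup_u|b(u)|/\{u(1-u)\}^{1/4}.$$
Fix a sample path of these versions, and let $\nu$ be the corresponding limit of $\nu_n$.

By Hölder's inequality, there is a $\rho>0$ such that $P(D)\le CF_\theta(D)^\rho$ for all sets $D$ and all $\theta\in J$. Near $\theta_0$ one may take $\rho=3/4$. The tails of $F_\theta$ are exponentially small, uniformly on $J$.

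**Part (a).** Let $y\ge0$ and $A'=A\cup[y,\infty)$. Then
$$|\nu_n(B)|\le2\|\mathbb B_n\|P[y,\infty)^{1/4},\qquad|\nu_n(A)|\le2\|\mathbb B_n\|P(A')^{1/4},\qquad\pi\le\frac{F_\theta[y,\infty)}{F_\theta(A')}.$$
So both terms of $L_\theta(\xi;\nu_n)$ are at most $C\|\mathbb B_n\|F_\theta[y,\infty)^{\rho/4}$ in absolute value. The case $y<0$ is symmetric. Thus
$$\sup_{\theta\in J}\ \sup_{\xi\in\mathcal S_y}|L_\theta(\xi;\nu_n)|\le C\|\mathbb B_n\|e^{-c|y|},\tag{A.1}$$
and the first assertion follows from (4).

Now write $D=A\cup B$. Then $\partial_\theta L_\theta(\xi;P)=P(D)\,\mathrm{cov}_\theta(1_B,Y\mid D)$, and $|\partial_\theta^2L_\theta(\xi;P)|\le P(D)E_\theta(Y^2\mid D)$. Moreover,
$$E_\theta(Y^2\mid D)\le CF_\theta(D)^{-1/2},\qquad\pi(1-\pi)\le Ce^{-c|y|}/F_\theta(D).$$
By the Cauchy–Schwarz inequality, for $\theta$ near $\theta_0$ and all $\xi\in\mathcal S_y$,
$$0\le\partial_\theta L_\theta(\xi;P)\le Ce^{-c|y|},\qquad|\partial^2_\theta L_\theta(\xi;P)|\le C.\tag{A.2}$$
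Since $g(y,\theta_0)=0$, this gives the second assertion.

**The Maximizing Pairs.** Fix $y$. Give $\mathcal S_y$ the pseudometric $F_0(A\triangle A')+F_0(B\triangle B')$. It is compact, because the intervals on each side of $y$ are nested. By (A.2), uniformly in $\xi$,
$$L_\theta(\xi;P)=\ell_0(\xi)+\delta\ell_1(\xi)+O(\delta^2),\tag{A.3}$$
where $\ell_0=L_{\theta_0}(\cdot\,;P)$ and $\ell_1$ is the derivative at $\theta_0$. The functions $\ell_0$, $\ell_1$ and $L_\theta(\cdot\,;P)$ are continuous. At pairs with $F_0(D)=0$ this holds because they tend to zero with $F_0(D)$.

If $\xi_n\to\xi$ and $\theta_n\to\theta_0$, then
$$L_{\theta_n}(\xi_n;\nu_n)\to L_{\theta_0}(\xi;\nu).\tag{A.4}$$
Indeed, $\pi$ converges if $F_0(D)>0$, and otherwise $\nu_n(A_n)$ and $\nu_n(B_n)$ both tend to zero.

Since $w_0$ is non-decreasing, $\ell_0\le0$. Its zero set $\mathcal S^0$ consists of the *degenerate* pairs, for which $\Lambda(A)\Lambda(B)=0$, and the pairs for which $w_0=w_0(y)$ a.e. on $D$. On degenerate pairs $\ell_1=0$. On the others in $\mathcal S^0$,
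$$\ell_1(\xi)=\frac{w_0(y)}{\kappa_0}\cdot\frac{F_0(A)F_0(B)}{F_0(A)+F_0(B)}\,\{E_0(Y\mid B)-E_0(Y\mid A)\}.$$
When $w_0(y)>0$, this is positive and increases strictly as $A$ or $B$ gains mass. Let $\xi_y$ be the level set of $w_0$ that contains $y$, split at $y$. We obtain two facts.

(F1) The pair $\xi_y$ maximizes $\ell_1$ on $\mathcal S^0$. If $\ell_1(\xi_y)>0$, it is the only maximizer up to null sets.

(F2) If $\xi\in\mathcal S^0$ and $\ell_1(\xi)=0$, then $\xi$ is degenerate or $P(D)=0$. In either case $L_{\theta_0}(\xi;\nu)=0$.

On a level set of $w_0$, the conditional laws of $P$ and $F_0$ coincide. Integrating over each level set and using (6) therefore gives
$$\int\ell_1(\xi_y)\,dy=I,\qquad\int L_{\theta_0}(\xi_y;\nu_n)\,dy=-\sqrt n\,\bar Z_n.\tag{A.5}$$
The first identity uses $\int_D\mathrm{cov}(1\{Y\ge y\},Y\mid D)\,dy=\mathrm{var}(Y\mid D)$.

**Part (b).** Let $\xi(\theta)$ maximize $L_\theta(\cdot\,;P)$. By (A.3), its limit points as $\theta\to\theta_0$ lie in $\mathcal S^0$. For $\theta'<\theta$, both tending to $\theta_0$, (A.2) and (F1) give
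$$0\le\frac{g(y,\theta)-g(y,\theta')}{\theta-\theta'}\le\ell_1\{\xi(\theta)\}+o(1)\le\ell_1(\xi_y)+o(1).$$
Also $g(y,\theta)\ge\delta\ell_1(\xi_y)-O(\delta^2)$. Both assertions follow from (A.5) by dominated convergence, with the bound in (A.2).

**Part (c).** It suffices to treat an arbitrary sequence $\theta_n=\theta_0+\delta_n\to\theta_0$ in the stated range. Let $\xi_n'$ maximize $L_{\theta_n}(\cdot\,;P)$, and let $\xi_n$ maximize $L_{\theta_n}(\cdot\,;P_n)$ to within $1/n$. Then
$$L_{\theta_n}(\xi_n';\nu_n)\le\sqrt n\{g_n(y,\theta_n)-g(y,\theta_n)\}\le L_{\theta_n}(\xi_n;\nu_n)+n^{-1/2}.\tag{A.6}$$
By (A.1), both sequences maximize $L_{\theta_n}(\cdot\,;P)$ to within $O(n^{-1/2})$. So any limit point $\xi$ of either sequence lies in $\mathcal S^0$. There are three cases.

*Case* (i): $\sqrt n\,\delta_n\to\infty$. Compare with $\xi_y$ in (A.3), use $\ell_0\le0$, and divide by $\delta_n$. This gives $\ell_1(\xi)\ge\ell_1(\xi_y)$. By (F1) and (F2), $L_{\theta_0}(\xi;\nu)=L_{\theta_0}(\xi_y;\nu)$. By (A.4), the middle term of (A.6) differs from $L_{\theta_0}(\xi_y;\nu_n)$ by $o(1)$.

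*Case* (ii): $\sqrt n\,\delta_n\to-\infty$. Comparison with the empty pair gives $\ell_1(\xi)=0$. By (F2) and (A.4), the middle term of (A.6) tends to zero.

*Case* (iii): $I=0$. For almost every $y$, $\ell_1$ vanishes on all of $\mathcal S^0$. So the middle term tends to zero for every sequence $\delta_n\to0$.

In each case, integrate over $y$ by dominated convergence with the bound (A.1). Then use (A.5) in Case (i), and $G(\theta_n)=0$ in Case (ii). This proves (c). ∎
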